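# Optimal rates and sharp work bounds for Kaczmarz type regularization methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit Landweber–Kaczmarz (LK) method and the implicit iterated Tikhonov–Kaczmarz (iTK) method for finite systems of linear ill-posed equations in Hilbert spaces. Kindermann and Leitão proved convergence rates for small stepsizes, under source conditions that depend on the iteration. We remove the smallness assumption: LK needs only its usual stability bound, and iTK needs no restriction. Under the classical source condition with exponent $\nu$, constant stepsizes are order optimal for $\nu\le1/2$ but in general not beyond, whereas stepsizes controlled by the residual and the noise level $\delta$ are order optimal for every $\nu>0$.

For a fixed number $p\ge2$ of operators of norm at most one, we also find the best worst-case error attainable by $N$ steps, all explicit or all implicit, taken in any order with any stepsizes in $[0,2]$. Its order is
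$$\delta^{2\nu/(2\nu+1)}+N^{-\min\{\nu,3/2\}}+\sqrt{\delta/N},$$
up to a logarithmic factor when $\nu=3/2$. Combining explicit and implicit steps overcomes this barrier. It gives the optimal rate with Landweber's iteration count for $\nu<5/2$ using positive stepsizes, and for any prescribed $\nu$ if negative stepsizes are allowed.

**MSC.** 65J20, 47A52, 65F10.

**Keywords.** Ill-posed systems; Kaczmarz methods; Source conditions; Saturation; Lower bounds.

## 1 Introduction

### The inverse problem

Let $X,Y_0,\dots,Y_{p-1}$ be real Hilbert spaces and let $A_i:X\to Y_i$ be bounded linear operators. We wish to recover a solution $x^\dagger$ of
$$A_ix=y_i,\qquad i=0,\dots,p-1. \tag{1}$$
Stacking the equations gives $\mathbf Ax=\mathbf y$ in $\mathbf Y=\bigoplus_iY_i$, and we put $H=\mathbf A^*\mathbf A$. The available data are $\mathbf y^\delta=\mathbf y+\boldsymbol\eta$, where $\|\boldsymbol\eta\|\le\delta$ and $0<\delta\le1$.

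For an initial guess $x_0$ and $\nu>0$, the classical source condition is
$$x_0-x^\dagger=H^\nu w,\qquad\|w\|\le1. \tag{2}$$
Under (2) the optimal order of the error is $\delta^{2\nu/(2\nu+1)}$. Landweber's method for the full system attains it in $O(\delta^{-2/(2\nu+1)})$ iterations [9]. With
$$\alpha:=\frac{2\nu-1}{2\nu+1}\in(-1,1),$$
these two quantities are $\delta^{(1+\alpha)/2}$ and $\delta^{\alpha-1}$.

### Kaczmarz type methods and known rates

A Kaczmarz step uses one equation only. The *explicit* and the *implicit* step with index $i$ and stepsize $\omega$ are
$$x^+=x-\omega A_i^*(A_ix-y_i^\delta)\qquad\text{and}\qquad x^+=x-\omega A_i^*(A_ix^+-y_i^\delta). \tag{3}$$
An LK cycle consists of explicit steps for $i=0,\dots,p-1$, and an iTK cycle of the corresponding implicit steps. The results closest to ours are the following.

- [2007] Haltmeier, Leitão and Scherzer [12]: a loping LK method; convergence, no rates.
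- [2014] Kindermann and Leitão [15]: LK and iTK; rates for small stepsizes and method-dependent source conditions. For the symmetric variants, rates under (2) with $\nu\le1/2$.
- [2014] Elfving, Hansen and Nikazad [7]: matrix problems; bounds for the propagated noise.
- [2016] Badea and Seifert [1]: a product $T$ of orthogonal projections; exact data, rates on the ranges of $(I-T)^\nu$.
- [2023] Reich and Zalas [17]: the same setting; the rate $k^{-1/2}$ under the analogue of (2) with $\nu=1/2$.
- [2026] Yu and Diakonikolas [20]: the row-wise method for consistent matrix problems; tight error and residual bounds.

For randomly chosen indices, Jin, Zhou and Zou [14] showed that small stepsizes prevent saturation for matrices with a special structure. The discrepancy principle for such methods is studied in [13].

Our starting point is [15, Theorem 5]. There the LK cycle is written as $I-G$, and rates are derived for $x_0-x^\dagger\in R(G^\nu)$ under a smallness condition involving all the equations together. Remark 3.12 of that paper asks whether (2) can be used instead.

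### Aim and main results

We prove four theorems.

1. The a priori rates of [15, Theorems 5 and 6] hold for LK whenever $\omega\max_i\|A_i\|^2<2$, and always for iTK. They also hold under (2) for $\nu\le1/2$, and with Morozov's discrepancy principle (Theorem 1).
2. With stepsizes proportional to a suitable power of $\delta/\|\mathbf Ax_k-\mathbf y^\delta\|$, both methods are order optimal under (2) for every $\nu$. Cycles of order $q$, defined below, achieve this with Landweber's iteration count for $\nu<q+1/2$ (Theorem 2 and Corollary 1).
3. For purely explicit or purely implicit steps of size in $[0,2]$, a nonzero first stepsize independent of $\delta$ can already exclude every Hölder rate better than $\sqrt\delta$ (Theorem 3). Thus the question in [15] has a positive answer exactly for $\nu\le1/2$.
4. For such steps and $\nu\ne3/2$, our stepsize rule gives the best possible worst-case relation between error and work, up to constants (Theorem 4). The lower bound holds even if indices and stepsizes are selected with knowledge of $x^\dagger$.

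Section 2 introduces the cycles. Sections 3 and 4 treat constant and residual-controlled stepsizes. Section 5 contains the lower bounds, and Section 6 lists what remains open.

## 2 Kaczmarz cycles in block form

Fixed bounded, symmetric, uniformly positive preconditioners $M_i$, as used in [15], are covered by replacing $(A_i,y_i^\delta)$ with $(M_i^{1/2}A_i,M_i^{1/2}y_i^\delta)$. This changes the noise level by at most a constant factor. It leaves $R(H^\nu)$ unchanged if $\nu\le1/2$, by Heinz' inequality [9], and for all $\nu$ if the $M_i$ are a common multiple of the identity. We therefore omit them.

In this section $x^+$ is the result of one cycle started at $x$. We write $e=x-x^\dagger$, $e^+=x^+-x^\dagger$ and $\mathbf r=\mathbf Ax-\mathbf y^\delta$.

### 2.1 The LK and iTK cycles

Let $\mathbf L$ have the blocks $A_iA_j^*$ for $j<i$ in the LK case, and for $j\le i$ in the iTK case. All other blocks are zero. Put
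$$b=\begin{cases}2-\max_i\|A_i\|^2&\text{for LK},\\2&\text{for iTK},\end{cases}\qquad \ell=1+\|\mathbf L\|,\qquad K=\frac{2\ell}{b}.$$
**For LK we always assume $b>0$.**

Repeated bisection of the index set, as in Oswald [16], writes the strictly lower triangular part of $\mathbf A\mathbf A^*$ as a sum of $\lceil\log_2p\rceil$ operators of norm at most $\|\mathbf A\|^2$. Hence $\|\mathbf L\|\le(1+\lceil\log_2p\rceil)\|\mathbf A\|^2$.

The first lemma combines the Gauss–Seidel representation [8] with the usual monotonicity computation [12].

**Lemma 2.1.** *For an LK or iTK cycle with stepsize $0<\omega\le1$ we have $\|(I+\omega\mathbf L)^{-1}\|\le2/b$. With $\boldsymbol\rho=(I+\omega\mathbf L)^{-1}\mathbf r$,*
$$x^+=x-\omega\mathbf A^*\boldsymbol\rho,\qquad \|e\|^2-\|e^+\|^2\ge\omega\big(b\|\boldsymbol\rho\|^2-2\|\boldsymbol\eta\|\,\|\boldsymbol\rho\|\big). \tag{4}$$

*Proof.* We have $\mathbf L+\mathbf L^*=\mathbf A\mathbf A^*\mp\operatorname{diag}(A_iA_i^*)$, with the minus sign for LK. So $I+\omega\mathbf L$ is coercive with constant $b/2$.

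Let $\rho_i$ be the residual that appears in the $i$-th step (3). Summing the updates gives $\boldsymbol\rho=\mathbf r-\omega\mathbf L\boldsymbol\rho$ and the formula for $x^+$. The $i$-th step decreases the squared error by
$$2\omega\langle\rho_i,\rho_i+\eta_i\rangle\mp\omega^2\|A_i^*\rho_i\|^2,$$
again with the minus sign for LK. Summation over $i$ proves (4). □

### 2.2 Cycles of higher order

Consider a sequence of steps that depends on a parameter $\omega$ and acts as $x^+=x-\mathbf A^*\mathbf M_\omega\mathbf r$. We call it a *cycle of order $q$* if, for $\omega$ in some interval $(0,\bar\omega]$,
$$\|\mathbf M_\omega-\mathbf E_\omega\|\le C_q\,\omega^{q+1},\qquad \mathbf E_\omega:=\int_0^\omega\exp(-t\mathbf A\mathbf A^*)\,dt. \tag{5}$$

The *mixed cycle* $\mathcal C_2(\omega)$ is an LK cycle followed by an iTK cycle in reversed order, both with stepsize $\omega/2$. For even $q$, let $\mathcal C_{q+2}(\omega)$ be the composition
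$$\mathcal C_q(a\omega)\circ\mathcal C_q((1-2a)\omega)\circ\mathcal C_q(a\omega),\qquad a=(2-2^{1/(q+1)})^{-1}.$$
These constructions are standard in numerical integration [11, Chapter II], the second being the triple jump [19]. For $q\ge4$ some of the stepsizes are negative.

**Lemma 2.2.** *The LK and iTK cycles have order one on $(0,1]$. For even $q$, the cycle $\mathcal C_q(\omega)$ is well defined and has order $q$ for sufficiently small $\omega$.*

*Proof.* For LK and iTK, $\mathbf M_\omega-\omega I=-\omega^2\mathbf L(I+\omega\mathbf L)^{-1}$. Thus (5) holds with $C_1=2\|\mathbf L\|/b+\|\mathbf A\|^2/2$.

For the other cycles, write each intermediate point as $x+\mathbf A^*\mathbf z$ and let $\mathbf r'$ be its residual. Let $P_i$ be the projection of $\mathbf Y$ onto $Y_i$, and define
$$\mathcal J_i(\mathbf z,\mathbf r')=(P_i\mathbf r',\mathbf A\mathbf A^*P_i\mathbf r'),\qquad\mathcal J=\sum_i\mathcal J_i.$$
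For small $|\omega|$, the steps (3) act on $(\mathbf z,\mathbf r')$ as $I-\omega\mathcal J_i$ and $(I+\omega\mathcal J_i)^{-1}$. Let $\mathcal U_\omega$ be the product of these operators over a cycle. Its upper right block is $-\mathbf M_\omega$, and that of $\exp(-\omega\mathcal J)$ is $-\mathbf E_\omega$. It therefore suffices to show that the analytic function $\log\mathcal U_\omega$ has the form
$$\log\mathcal U_\omega=-\omega\mathcal J+\omega^{q+1}\mathcal R+O(\omega^{q+2}).$$

For $\mathcal C_2$ the linear term is $-\omega\mathcal J$. The factors in $\mathcal U_{-\omega}\mathcal U_\omega$ cancel in pairs, so $\log\mathcal U_\omega$ is odd. This proves the claim for $q=2$.

In the triple jump the linear term is unchanged, and the coefficient of $\omega^{q+1}$ is $(2a^{q+1}+(1-2a)^{q+1})\mathcal R=0$. The identity $\mathcal U_{-\omega}\mathcal U_\omega=I$ persists, so the coefficient of $\omega^{q+2}$ vanishes too. □

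**Lemma 2.3.** *For each of these cycles and every $\tau>1$ there are $c_0>0$ and $\bar\omega\in(0,1]$ such that, for $0<\omega\le\bar\omega$, estimate (5) holds and*
$$\|\mathbf r\|>\tau\delta\quad\Longrightarrow\quad\|e\|^2-\|e^+\|^2\ge c_0\,\omega\|\mathbf r\|^2. \tag{6}$$
*For LK and iTK with $\tau>K$ one can take $\bar\omega=1$ and $c_0=b(1-K/\tau)/\ell^2$.*

*Proof.* Let $\|\mathbf r\|>\tau\delta$. Since $\mathbf M_\omega=\omega I+O(\omega^2)$,
$$\|e\|^2-\|e^+\|^2=2\langle\mathbf r+\boldsymbol\eta,\mathbf M_\omega\mathbf r\rangle-\|\mathbf A^*\mathbf M_\omega\mathbf r\|^2\ge\omega(2-2/\tau-C\omega)\|\mathbf r\|^2.$$
This gives the first assertion. For the second, insert $\tau\delta<\|\mathbf r\|\le\ell\|\boldsymbol\rho\|$ into (4). □

From now on $x_k$ is the iterate after $k$ cycles with data $\mathbf y^\delta$, and $e_k$, $\mathbf r_k$ are its error and residual. The discrepancy principle stops at
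$$k_*=\min\{k\ge0:\|\mathbf r_k\|\le\tau\delta\}. \tag{7}$$

## 3 Analysis of constant stepsizes

After rescaling we may take $\omega=1$. Put $G=\mathbf A^*(I+\mathbf L)^{-1}\mathbf A$ and $T=I-G$. By (4) with $\boldsymbol\eta=0$, the operator $T$ is nonexpansive. Hence $G^\nu=(I-T)^\nu$ is given by the absolutely convergent binomial series. The error splits as
$$e_k=T^ke_0+D_k\boldsymbol\eta,\qquad D_k=\sum_{j<k}T^j\mathbf A^*(I+\mathbf L)^{-1}. \tag{8}$$
We begin with the data error.

**Lemma 3.1.** *We have $\|D_k\|\le\sqrt{k/b}$ and $D_k\mathbf A=I-T^k$.*

*Proof.* Apply (4) with $x_0=x^\dagger=0$ and arbitrary $\boldsymbol\eta$. Each cycle increases the squared error by at most $\|\boldsymbol\eta\|^2/b$, which gives the bound. The identity is a telescoping sum. □

For the approximation error we place the numerical range of $T$ in a Stolz domain. For products of projections this idea goes back to [6] and is developed in [1]. The passage to $\nu=1/2$ through the adjoint follows [17].

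**Lemma 3.2.** *For $k\ge1$,*
$$\|T^kG^\nu\|\le(1+\sqrt2)\Big(\frac{\nu K}{\mathrm e\,k}\Big)^\nu\quad(\nu>0),\qquad \|T^kH^\nu\|\le\sqrt2\Big(\frac{\ell K^2}{k}\Big)^\nu\quad(0<\nu\le\tfrac12).$$

*Proof.* For $x\in X$ and $\boldsymbol\rho=(I+\mathbf L)^{-1}\mathbf Ax$, Lemma 2.1 gives
$$b\|\boldsymbol\rho\|^2\le\|x\|^2-\|Tx\|^2. \tag{9}$$
This extends to the complexification by adding real and imaginary parts. For a complex unit vector $x$ and $z=\langle Tx,x\rangle$ we obtain
$$|1-z|=|\langle\boldsymbol\rho,(I+\mathbf L)\boldsymbol\rho\rangle|\le\frac\ell b(1-|z|^2)\le K(1-|z|).$$
The theorem of Crouzeix and Palencia [5] bounds $\|f(T)\|$, for every polynomial $f$, by $1+\sqrt2$ times the supremum of $|f|$ on the numerical range of $T$. Apply it to the Taylor polynomials of $z^k(1-z)^\nu$ and pass to the limit. The first estimate follows because $t^k(1-t)^\nu\le(\nu/(\mathrm e k))^\nu$ on $[0,1]$.

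For real $x$, (9) also gives
$$\|\mathbf Ax\|^2\le\ell^2\|\boldsymbol\rho\|^2\le\frac{2\ell^2}{b}\langle Gx,x\rangle=\ell K\langle x,G^*x\rangle.$$
Taking $x=(T^*)^kv$ with $\|v\|=1$, we find
$$\|T^kH^{1/2}\|^2=\|\mathbf A(T^*)^k\|^2\le\ell K\|T^kG\|\le\ell K^2/k=:\lambda.$$
Split any $w$ into its spectral parts $w_1,w_2$ with respect to $H$, belonging to $[0,\lambda]$ and $(\lambda,\infty)$. For $\nu\le1/2$,
$$\|T^kH^\nu w\|\le\lambda^\nu\|w_1\|+\lambda^{1/2}\lambda^{\nu-1/2}\|w_2\|\le\sqrt2\,\lambda^\nu\|w\|.\qquad\square$$

**Theorem 1.** *Consider LK with $\max_i\|A_i\|^2<2$, or iTK. Assume either (2) with $0<\nu\le1/2$, or $x_0-x^\dagger=G^\nu w$ with $\|w\|\le1$ and any $\nu>0$. Then*
$$\|x_k-x^\dagger\|\le Ck^{-\nu}+\sqrt{k/b}\;\delta\qquad(k\ge1), \tag{10}$$
*where $C$ is the corresponding constant of Lemma 3.2. If $\tau>K$, the index (7) is finite and*
$$\|x_{k_*}-x^\dagger\|\le\inf_{m\ge0}\Big\{\|T^me_0\|+(\tau+2)\sqrt{m/b}\;\delta\Big\}. \tag{11}$$
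*Moreover, $\|x_{k_*}-x^\dagger\|=O(\delta^{2\nu/(2\nu+1)})$ and $k_*=O(\delta^{-2/(2\nu+1)})$.*

*Proof.* Estimate (10) follows from (8) and the two lemmas.

By (6), every cycle before $k_*$ reduces the squared error by at least $c_0\tau^2\delta^2$. Thus $k_*$ is finite, and for $m\le k_*$ we have
$$\|e_{k_*}\|\le\|e_m\|\le\|T^me_0\|+\sqrt{m/b}\,\delta,\qquad k_*\le m+\frac{\|e_m\|^2}{c_0\tau^2\delta^2}.$$
For $m>k_*$ we write
$$e_{k_*}=D_m\mathbf Ae_{k_*}+T^{m+k_*}e_0+T^mD_{k_*}\boldsymbol\eta$$
and use Lemma 3.1 with $\|\mathbf Ae_{k_*}\|\le(\tau+1)\delta$. This proves (11). The choice $m=\lceil\delta^{-2/(2\nu+1)}\rceil$ gives the last two assertions. □

**Remark 3.3.** The constant $2$ cannot be increased, as the scalar case $p=1$ shows.

For iTK, the source condition in [15, Theorem 6] uses $\tilde G=T^{-1}-I$, which is accretive under the hypothesis made there. In that case $\tilde G^\nu=G^\nu(I+\tilde G)^\nu$ by [10, Section 3.1], so that source condition is covered as well.

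The stopping rule in [15] tests $\|\mathbf A^*(I+\mathbf L)^{-1}\mathbf r_k\|\le\tau\delta$. We use (7) because that test is not order optimal uniformly in $w$. Indeed, let $p=1$ and $\boldsymbol\eta=0$, and let $w$ be a unit eigenvector of $H$ whose eigenvalue satisfies $\lambda^{\nu+1}=\tau\delta$. The test stops at $k=0$, with error $(\tau\delta)^{\nu/(\nu+1)}$.

## 4 Analysis of residual-controlled stepsizes

Fix one of the cycles of Section 2, of order $q$, and let $\tau,\bar\omega,c_0$ be as in Lemma 2.3. For $k<k_*$ we run the cycle from $x_k$ with the parameter
$$\omega_k=\varepsilon\Big(\frac{\tau\delta}{\|\mathbf r_k\|}\Big)^\theta,\qquad0<\varepsilon\le\bar\omega,\quad0<\theta\le1. \tag{12}$$
It is classical that strong underrelaxation brings Kaczmarz' method close to the least squares problem for the full system [4]. Rule (12) underrelaxes while the residual is large, and lets the stepsize approach $\varepsilon$ as the residual approaches $\tau\delta$.

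The analysis follows the part of the error that has lost the smoothness (2).

**Lemma 4.1.** *Under (2) we have $e_k=H^\nu w_k+\mathbf A^*\mathbf z_k$, where $\|w_k\|\le1$, $\mathbf z_0=0$ and*
$$\|\mathbf z_{k+1}\|\le\|\mathbf z_k\|+\omega_k\delta+C_q\,\omega_k^{q+1}\|\mathbf r_k\|.$$

*Proof.* Since $\mathbf A^*\mathbf E_\omega\mathbf A=I-\exp(-\omega H)$ and $\mathbf r_k=\mathbf Ae_k-\boldsymbol\eta$,
$$e_{k+1}=\exp(-\omega_kH)e_k+\mathbf A^*\boldsymbol\xi_k,\qquad\boldsymbol\xi_k=\mathbf E_{\omega_k}\boldsymbol\eta-(\mathbf M_{\omega_k}-\mathbf E_{\omega_k})\mathbf r_k.$$
Set $w_{k+1}=\exp(-\omega_kH)w_k$ and $\mathbf z_{k+1}=\exp(-\omega_k\mathbf A\mathbf A^*)\mathbf z_k+\boldsymbol\xi_k$. The bound follows from (5) and $\|\mathbf E_\omega\|\le\omega$. □

**Lemma 4.2.** *If $e=H^\nu w+\mathbf A^*\mathbf z$ with $\|w\|\le1$, and $\|\mathbf Ae\|\le d$ with $d>0$, then*
$$\|e\|^2\le2d\,(d^\alpha+\|\mathbf z\|).$$

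*Proof.* Let $P$ be the spectral projection of $H$ for $[0,\lambda]$, where $\lambda=d^{1-\alpha}$. Then $\|(I-P)e\|^2\le d^2/\lambda=d^{1+\alpha}$. Also
$$\|Pe\|^2=\langle Pe,H^\nu w\rangle+\langle\mathbf APe,\mathbf z\rangle\le\lambda^\nu\|Pe\|+d\|\mathbf z\|.$$
Hence $\|Pe\|^2\le\lambda^{2\nu}+2d\|\mathbf z\|$, and $\lambda^{2\nu}=d^{1+\alpha}$. □

To state the iteration count, define
$$S=\begin{cases}1,&\alpha+\theta<1,\\ \log(2/\delta),&\alpha+\theta=1,\\ \delta^{1-\alpha-\theta},&\alpha+\theta>1.\end{cases}$$

**Theorem 2.** *Assume (2). Use a cycle of order $q$ with $\tau,\bar\omega,c_0$ as in Lemma 2.3, the stepsizes (12) and the stopping rule (7).*

*(a) If $\alpha<q\theta$, then*
$$\|x_{k_*}-x^\dagger\|\le C\delta^{2\nu/(2\nu+1)},\qquad k_*\le C\varepsilon^{-1}\delta^{-2/(2\nu+1)}S.$$

*(b) If $q=1$, $\theta=1/2$ and $\nu\ge3/2$, the same bound on $k_*$ holds, and*
$$\|x_{k_*}-x^\dagger\|^2\le C\delta^{1+\alpha}(1+\varepsilon S).$$

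*The constant $C$ depends only on $\nu,\theta,\tau,q,c_0,C_q$ and an upper bound for $\|\mathbf A\|$.*

*Proof.* By (6) and (12), each cycle before $k_*$ reduces the squared error by at least $c_0\varepsilon\tau^2\delta^2$. So $k_*$ is finite.

We divide the iteration according to the size of the residual. Put $\delta_m=2^m\delta$, and let $J$ be the least positive integer with $\delta_J\ge1+\|\mathbf A\|^{2\nu+1}$. Then $\|\mathbf r_0\|\le\delta_J$ and $2^J\le C/\delta$. In particular,
$$\sum_{m=1}^J2^{(\alpha+\theta-1)m}\le CS. \tag{13}$$
Let $k_m$ be the first index with $\|\mathbf r_k\|\le\tau\delta_m$, so that $0=k_J\le\dots\le k_0=k_*$. Put $Z_m=\|\mathbf z_{k_m}\|$. Lemma 4.2 with $d=(\tau+1)\delta_m$ gives
$$\|e_{k_m}\|^2\le C\delta_m(\delta_m^\alpha+Z_m). \tag{14}$$

For $1\le m\le J$ let $I_m=\{k:k_m\le k<k_{m-1}\}$. By (6) and (14),
$$\sum_{k\in I_m}\omega_k\|\mathbf r_k\|^2\le C\delta_m(\delta_m^\alpha+Z_m). \tag{15}$$
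For $k\in I_m$ we have $\|\mathbf r_k\|>\tau\delta_m/2$. Therefore
$$\omega_k\le2\varepsilon\,2^{-\theta m},\qquad\omega_k\|\mathbf r_k\|^2=\varepsilon(\tau\delta)^\theta\|\mathbf r_k\|^{2-\theta}\ge\tfrac14\varepsilon\,2^{-\theta m}\delta_m^2. \tag{16}$$
The second inequality and (15) bound the number of cycles:
$$|I_m|\le C\varepsilon^{-1}2^{\theta m}\delta_m^{-1}(\delta_m^\alpha+Z_m). \tag{17}$$
The first inequality in (16), together with (15) and Lemma 4.1, gives
$$Z_{m-1}-Z_m\le\sum_{k\in I_m}\omega_k\|\mathbf r_k\|^2\Big(\frac{\delta}{\|\mathbf r_k\|^2}+\frac{C_q\omega_k^q}{\|\mathbf r_k\|}\Big)\le a_m(\delta_m^\alpha+Z_m),$$
where $a_m=C(2^{-m}+\varepsilon^q2^{-q\theta m})$. The product $\prod_m(1+a_m)$ is bounded independently of $\delta$ and $\varepsilon$, and $Z_J=0$. Downward induction yields
$$Z_m\le C\delta^\alpha\sum_{j=m+1}^J\big(2^{(\alpha-1)j}+\varepsilon^q2^{(\alpha-q\theta)j}\big). \tag{18}$$

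In case (a), both exponents in (18) are negative, so $Z_m\le C\delta_m^\alpha$. The error bound is (14) for $m=0$. The bound on $k_*$ follows by summing (17) and using (13).

In case (b) we have $\alpha-q\theta=\alpha+\theta-1$, so (18) and (13) give $Z_m\le C\delta^\alpha(1+\varepsilon S)$. The error bound again follows from (14). Summing (17) gives
$$k_*\le C\varepsilon^{-1}\delta^{\alpha-1}(S+1+\varepsilon S)\le C\varepsilon^{-1}\delta^{\alpha-1}S.\qquad\square$$

**Corollary 1.** *In Theorem 2 take $\varepsilon=\bar\omega$.*

*(i) With $\theta=1/q$, the method is order optimal under (2) for every $\nu>0$. In particular, this holds for LK and iTK with $\tau>K$ and $\omega_k=\tau\delta/\|\mathbf r_k\|$.*

*(ii) With $\theta=1/(q+1)$, it is order optimal and $k_*=O(\delta^{-2/(2\nu+1)})$ for every $\nu<q+1/2$.*

*Proof.* For (i), note that $\alpha<1=q\theta$. In (ii), each of the conditions $\alpha<q\theta$ and $\alpha+\theta<1$ is equivalent to $\nu<q+1/2$. □

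Neither rule uses the value of $\nu$. Each cycle requires one additional evaluation of the residual.

## 5 Lower bounds for arbitrary orders and stepsizes

In this section the steps are either all explicit or all implicit. We set $(s,\chi)=(1,1)$ in the explicit case and $(s,\chi)=(-1,4)$ in the implicit case.

### 5.1 A three-dimensional obstruction

For $0<\gamma\le1/3$ and $\sigma=\pm1$ let
$$B_\sigma=\begin{pmatrix}4&-\sigma&0\\-\sigma&\chi&-\sigma\gamma\\0&-\sigma\gamma&4\gamma^2\end{pmatrix}.$$
The row sums show that $B_\sigma\le6I$. Applying $2|ac|\le3a^2+c^2/3$ to both cross terms, with $c$ the middle coordinate, shows that $B_\sigma\ge\gamma^2I$. In the same way, the upper left $2\times2$ block has its spectrum in $[1/2,5]$.

The sum $B_++B_-=\operatorname{diag}(8,2\chi,8\gamma^2)$ is diagonal. Landweber's method would therefore never move error from the first two coordinates into the slowly decaying third one. We show that Kaczmarz steps cannot avoid such a transfer, by means of a quadratic form with a one-sided drift. Related mechanisms underlie the order barrier for positive splittings [18] and quadratic obstructions to controllability [3]; their connection is discussed in [2].

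Given $\sigma_n=\pm1$ and $0\le h_n\le1/60$ for $0\le n<N$, let
$$F_n=I-h_nB_{\sigma_n}\ \text{ (explicit case)},\qquad F_n=(I+h_nB_{\sigma_n})^{-1}\ \text{ (implicit case)}.$$
Put $\Phi=F_{N-1}\cdots F_0$ and $t=\sum_nh_n$. Let $u_1,u_2,u_3$ be the standard basis of $\mathbb R^3$.

**Lemma 5.1.** *If $12\gamma^2t>1$, then $\|(I-\Phi)u_3\|\ge1/13$. If $12\gamma^2t\le1$, then*
$$\big(\|\Phi u_1\|^2+\|\Phi u_2\|^2\big)^{1/2}\ge\frac{\gamma}{80}\max\Big\{h_0^2,\frac1{144N}\Big\}. \tag{19}$$

*Proof.* Write $g=\gamma^2\le1/9$. In both cases $\|F_n\|\le(1+gh_n)^{-1}$, so $\|\Phi\|\le(1+gt)^{-1}$. This proves the first assertion.

Now let $12gt\le1$. We compute $\Phi^Tu_3$ by applying $F_{N-1},\dots,F_0$ successively to $u_3$. Write the current vector as $(\gamma U,\gamma Q,V)$, and put $\xi=(U,Q,V)$ and $R=(U^2+Q^2)^{1/2}$. A step with parameters $h,\sigma$ reads
$$\xi^+=\xi+h\,\zeta(\hat\xi),\qquad\zeta(U,Q,V)=\big(\sigma Q-4U,\ \ \sigma(U+V)-\chi Q,\ \ g(\sigma Q-4V)\big),$$
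where $\hat\xi=\xi$ in the explicit case and $\hat\xi=\xi^+$ in the implicit case.

*Bounds on the trajectory.* The $F_n$ are nonexpansive, so $|V|\le1$. The bound on the $2\times2$ block gives $R^+\le(1-h/2)R+h$ in the explicit case and $R^+\le(R+h)/(1+h/2)$ in the implicit case. By induction $R\le2$. It follows that $|V^+-V|\le6gh$, and hence $V\ge1-6gt\ge1/2$ throughout.

*The quadratic form.* Define
$$\Psi(\xi)=s(Q^2-2UV)-U^2,\qquad a=4(1+g)<6.$$
Expanding $\Psi$ about $\hat\xi$ gives the exact identity
$$\Psi(\xi^+)-\Psi(\xi)=h\,\nabla\Psi(\hat\xi)\cdot\zeta(\hat\xi)+h^2s\,\Psi(\zeta(\hat\xi)). \tag{20}$$
In the following combination all terms containing $V$ cancel:
$$\nabla\Psi\cdot\zeta+a\Psi=s(a-2\chi)Q^2+(8-a)U^2+2\sigma\big(s(1-g)-1\big)UQ.$$
The right-hand side is $(2+4g)Q^2+(4-4g)U^2-2\sigma gUQ$ in the explicit case, and $(4-4g)R^2-2\sigma(2-g)UQ$ in the implicit case. Both are at least $R^2$, so
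$$\nabla\Psi\cdot\zeta\ge-a\Psi+R^2. \tag{21}$$
Next, $\zeta_1^2\le17R^2$, $\ \zeta_2^2\ge V^2/2-17R^2$, and $\zeta_3^2\le17g^2(V^2+R^2)\le(V^2+R^2)/4$. Therefore
$$s\,\Psi(\zeta)=\zeta_2^2-2\zeta_1\zeta_3-s\zeta_1^2\ge\zeta_2^2-2\zeta_1^2-\zeta_3^2\ge V^2/4-52R^2. \tag{22}$$
Insert (21) and (22), evaluated at $\hat\xi$, into (20). Since $52h\le1$ and $V\ge1/2$,
$$\Psi(\xi^+)-\Psi(\xi)\ge-ah\,\Psi(\hat\xi)+h^2/16.$$
As $ah\le1/10$, in both cases $\Psi(\xi)\ge0$ implies
$$\Psi(\xi^+)\ge(1-6h)\Psi(\xi)+h^2/20. \tag{23}$$

*Summation.* Initially $\Psi=0$. Put $\pi_n=\prod_{j<n}(1-6h_j)$. The factor $F_0$ is applied last, so (23) gives at the final point
$$\frac1{20}\sum_{n<N}h_n^2\pi_n\le\Psi\le Q^2+2|U|\le4R.$$
At that point $\gamma U=\langle\Phi u_1,u_3\rangle$ and $\gamma Q=\langle\Phi u_2,u_3\rangle$. Thus the left-hand side of (19) is at least $\frac\gamma{80}\sum_nh_n^2\pi_n$, and this sum is at least $h_0^2$.

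If $\pi_N\le1/2$, then $\sum_nh_n\pi_n=(1-\pi_N)/6\ge1/12$. The Cauchy–Schwarz inequality and $\pi_n\le1$ then give $\sum_nh_n^2\pi_n\ge1/(144N)$. If $\pi_N>1/2$, we use $\|F_nv\|\ge(1-6h_n)\|v\|$ to obtain $\|\Phi u_1\|>1/2$, which also implies (19). □

Three copies of this example give a single inverse problem that is difficult for all step sequences at once. For $0<\mu\le1/120$ and $\kappa>0$, let $X=Y_0=Y_1=(\mathbb R^3)^3$. Let $A_0$ and $A_1$ act on each copy as $(\mu B_+)^{1/2}$ and $(\mu B_-)^{1/2}$, and put
$$x_0=0,\qquad x^\dagger=\kappa\,(u_1,u_2,0),\qquad\tilde x=\frac\delta\gamma(0,0,u_3),\qquad\mathbf y^\delta=\mathbf A(x^\dagger+\tilde x). \tag{24}$$
On each copy $H=\mu\operatorname{diag}(8,2\chi,8\gamma^2)$. Consequently
$$\|A_i\|^2\le6\mu,\qquad\|\mathbf y^\delta-\mathbf Ax^\dagger\|\le\delta,\qquad\|H^{-\nu}x^\dagger\|\le\sqrt2\,\kappa\mu^{-\nu}. \tag{25}$$

**Lemma 5.2.** *For problem (24), let $x$ be obtained by $N\ge1$ steps with arbitrary indices and stepsizes $\omega_0,\dots,\omega_{N-1}\in[0,2]$. Then*
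$$\|x-x^\dagger\|\ge\min\Big\{\frac{\kappa\gamma}{80}\max\Big\{\mu^2\omega_0^2,\frac1{144N}\Big\},\ \frac{\delta}{13\gamma}\Big\}.$$
*If $\gamma^2N\le1$, the second entry of the minimum can be omitted.*

*Proof.* With $h_n=\mu\omega_n$, the error is $\big(-\kappa\Phi u_1,\,-\kappa\Phi u_2,\,\frac\delta\gamma(I-\Phi)u_3\big)$. Apply Lemma 5.1. If $\gamma^2N\le1$, then $12\gamma^2t\le\gamma^2N/5\le1$, so (19) holds. □

### 5.2 Saturation

**Theorem 3.** *Fix the explicit or the implicit case. There are compact injective operators $A_0,A_1$, a solution $x^\dagger\in\bigcap_{\nu>0}R(H^\nu)$, and data $\mathbf y^\delta$ of noise level at most $\delta$, for $0<\delta\le1/16$, with the following property. For every $\beta>1/2$ there is $c>0$ such that*
$$\|x-x^\dagger\|\ge c\,\omega_0^2\,\delta^\beta$$
*whenever $x$ is obtained from $x_0=0$ by finitely many steps, in any order, with stepsizes in $[0,2]$ and first stepsize $\omega_0$.*

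*Proof.* Take the Hilbert direct sum over $j\ge2$ of the systems and solutions (24), with
$$\mu_j=\frac1{60j},\qquad\gamma_j=2^{-j},\qquad\kappa_j=\exp(-\sqrt j).$$
The operators are injective. By (25) they are compact, and $x^\dagger\in R(H^\nu)$ for all $\nu$.

Given $\delta$, choose $j$ with $4^{-j-1}<\delta\le4^{-j}$, and put the noise from (24) into the $j$-th summand only. Since $\sqrt\delta\le\gamma_j<2\sqrt\delta$, Lemma 5.2 bounds the error in that summand from below by $c\,\omega_0^2j^{-2}\exp(-\sqrt j)\sqrt\delta$. The claim follows from $j\le\log_4(1/\delta)$. □

This applies to LK, iTK and their symmetric variants with any fixed stepsize in $(0,2]$, however small, and with any stopping rule. Hence the source conditions of [15, Theorems 5 and 6] cannot be replaced by (2) when $\nu>1/2$. It also shows why the stepsizes (12) must depend on $\delta$.

### 5.3 The optimal relation between error and work

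Fix $p\ge2$ and $\nu>0$. For a given problem, let $\mathcal X_N$ be the set of points reachable from $x_0$ by at most $N$ steps of the chosen kind, with arbitrary indices and stepsizes in $[0,2]$. Define
$$\mathcal E(N,\delta)=\sup\ \operatorname{dist}(x^\dagger,\mathcal X_N).$$
The supremum runs over all systems (1) with $\max_i\|A_i\|\le1$, all solutions satisfying (2), and all data of noise level at most $\delta$. Here $\delta=0$ is allowed.

**Theorem 4.** *In both the explicit and the implicit case there are $c,C>0$, depending only on $p$ and $\nu$, with the following property. For $N\ge1$ and $0\le\delta\le1$ put*
$$\varphi=\delta^{2\nu/(2\nu+1)}+N^{-\min\{\nu,3/2\}}+\sqrt{\delta/N}.$$
*If $\nu\ne3/2$, then $c\varphi\le\mathcal E(N,\delta)\le C\varphi$. If $\nu=3/2$, then $c\varphi\le\mathcal E(N,\delta)\le C(1+\log N)^2\varphi$.*

*The upper bounds are attained by LK, respectively iTK, with a rule of the form (12), where $\theta=1/2$ and the other parameters depend only on $p,\nu,N,\delta$.*

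*Proof. Lower bound.* It suffices to obtain each term separately. Unused operators are set to zero.

First let $X=\mathbb R$, $A_0=\sqrt\lambda$, $x_0=0$ and $x^\dagger=\lambda^\nu$. If $\lambda^{\nu+1/2}=\delta$ and $\mathbf y^\delta=0$, all iterates vanish and the error is $\delta^{2\nu/(2\nu+1)}$. If $\lambda=1/(4N)$ and the data are exact, the error is at least $\lambda^\nu(1-2\lambda)^N\ge\lambda^\nu/2$. This gives the term $N^{-\nu}$.

Next take (24) with $\mu=1/120$ and $\kappa=\mu^\nu/2$, which is admissible by (25). For $\gamma=1/(3\sqrt N)$, Lemma 5.2 gives $\mathcal E\ge cN^{-3/2}$. If $0<\delta\le1/N$, the choice $\gamma=\sqrt{N\delta}/3$ gives
$$\mathcal E\ge c\min\{\gamma/N,\ \delta/\gamma\}\ge c'\sqrt{\delta/N}.$$
If $\delta>1/N$, then $\sqrt{\delta/N}\le\delta\le\delta^{2\nu/(2\nu+1)}$, so this term is already covered.

*Upper bound.* In the class considered, $\|\mathbf A\|^2\le p$, $\|\mathbf L\|\le p$ and $b\ge1$. With $\tau=4(1+p)$ and $\bar\omega=1$, the constants in Theorem 2 depend only on $p$ and $\nu$. We apply that theorem with $q=1$, $\theta=1/2$, and with $\delta$ replaced by a noise bound $d\in[\delta,1]$, $d>0$. Let $n\ge1$ be real.

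- If $\nu<3/2$, take $\varepsilon=1$ and $d=\max\{\delta,n^{-\nu-1/2}\}$. Part (a) gives $k_*\le Cn$ and an error of at most $C(\delta^{2\nu/(2\nu+1)}+n^{-\nu})$.
- If $\nu>3/2$, take $d=\max\{\delta,n^{-2}\}$ and $\varepsilon=1/(n\sqrt d)\le1$. Then $S=d^{1/2-\alpha}$. Part (b) gives $k_*\le Cn$ and
$$\|e_{k_*}\|^2\le C(d^{1+\alpha}+d/n)\le C(\delta^{1+\alpha}+n^{-3}+\delta/n).$$
- If $\nu=3/2$, put $\Lambda=1+\log n$ and take $\varepsilon=1$, $d=\max\{\delta,\Lambda^2n^{-2}\}$. Then $S\le2\Lambda$. Part (b) gives $k_*\le Cn$ and an error of at most $C\Lambda^2(\delta^{3/4}+n^{-3/2})$.

In each case at most $C'n$ steps are used, with $C'\ge1$ depending only on $p$ and $\nu$. Take $n=N/C'$. If this number is less than one, return $x_0$, whose error is at most $p^\nu\le C\varphi$. □

**Remark 5.3.** One may add to the examples a coordinate on which every $A_i$ is the identity and the solution and data vanish. The lower bounds are unchanged, and $[0,2]$ is then exactly the range of nonexpansive explicit stepsizes.

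For $\nu>3/2$, Theorem 4 shows that the number of purely explicit or purely implicit steps needed for the optimal rate has the exact worst-case order $\delta^{-(2\nu-1)/(2\nu+1)}$. The exponent exceeds $1/2$ and tends to one as $\nu\to\infty$. By Theorem 2(a), the mixed cycle with $\theta=1/2$ needs only $O(\delta^{-1/2})$ steps for every such $\nu$, and all its stepsizes are positive.

## 6 Conclusion

The smallness conditions in the rate theorems of [15] can be dropped. Under classical source conditions, constant stepsizes are order optimal in general only up to $\nu=1/2$, while rule (12) reaches every $\nu$. For purely explicit or purely implicit steps of size in $[0,2]$, the optimal rate is compatible with Landweber's iteration count for $\nu<3/2$ and not for $\nu>3/2$. The mixed cycle extends this range to $\nu<5/2$, and cycles with negative stepsizes extend it arbitrarily far.

Two questions remain open. We have not determined the correct logarithmic factor at $\nu=3/2$. Our lower bounds also do not cover mixtures of explicit and implicit steps, so we do not know whether $5/2$ is the limit for positive stepsizes.
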